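# Optimal Filtering Rates for Singularly Controlled Diffusions with Finite Fuel and Small Observation Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a finite-fuel singular control can improve the estimate of the signal on which it acts. The signal is a uniformly elliptic diffusion with smooth Lipschitz coefficients, observed through a smooth sensor $h$ in white noise of size $\varepsilon$. Suppose that $h$ and the covariation rate of $h(X)$ leave a direction of the state undetermined on some open set, while adding the Jacobian of $h$ determines the state in a quantitative sense. We prove that the least integrated mean square error achievable with a fixed amount of fuel has exact order $\varepsilon^{1/3}$. The lower bound covers all controls adapted to the observation. The rate is attained by a train of small jumps. It is attained neither without control nor by controls whose speed stays bounded in $L^q$, $q>1$. For a planar Brownian motion observed through a rotating sensor, we also find the exact constant.

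**Keywords:** Stochastic filtering; singular control; finite fuel; small observation noise; dual effect.

**AMS 2020:** 93E11, 60G35, 93E20.

## 1. Introduction

We consider, on a finite horizon $[0,T]$, the partially observed system

$$
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+d\nu_t,\qquad dY_t=h(X_t)\,dt+\varepsilon\,dB_t. \tag{1.1}
$$

The signal $X$ takes values in $\mathbb R^m$ and the observation $Y$ in $\mathbb R^n$. The control $\nu$ is adapted to $Y$, and its total variation, the *fuel*, is at most $K$. Calvia and Ferrari [6] constructed this system and derived its filtering equations for a given $\nu$.

Since $\nu$ moves the signal relative to the sensor, it also affects what can be learned about $X$. This is the *dual effect* of control [2]. Our question is: **how accurately can the signal be known if the fuel is spent on learning?**

A typical example is a planar Brownian motion observed only through its distance from an elevated station, so that $h(x)=\sqrt{1+|x|^2}$. Without control, the filtering error does not vanish as $\varepsilon\to0$, because the bearing stays hidden. We shall see that any positive amount of fuel reveals the bearing, that the optimal error has order $\varepsilon^{1/3}$, and that controls of bounded energy $\int|\dot\nu|^2dt$ leave an error of order one.

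Small-noise filtering without control has a long history. Picard [13] treats the case in which the sensor determines the state, where the mean square error has order $\varepsilon$. In [14], which is the closest earlier work, he uses the quadratic variation of the nearly observed process to recover further coordinates. The corresponding estimators and rates are also familiar from volatility estimation under noise [9, 12]. Van Handel [15] characterizes the stationary models whose error vanishes with the noise, and Bobrovsky and Zakai [4] give lower bounds for uncontrolled diffusions. Sensor motion and probing are studied in [1, 11], among many other works. Cai, Rosenbaum and Tankov [5] obtain asymptotic bounds for tracking a fully observed target with costly controls. We know of no earlier determination of small-noise filtering rates under a fuel constraint.

### 1.1. Methodology and main results

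We work with smooth coefficients and a uniformly elliptic signal (Assumption 2.1). Put $V=\mathrm Dh\,\sigma\sigma^*\,\mathrm Dh^*$ and

$$
f_0=0,\qquad f_1=h,\qquad f_2=(h,V),\qquad f_3=(h,V,\mathrm Dh).
$$

A map is *separating* if it has a Lipschitz inverse, up to a polynomial factor. It is *deficient* if its rank is less than $m$ on some nonempty open set. Let $\mathcal E_1(\varepsilon,K)$ be the least integrated mean square error achievable with fuel $K$. For fixed $K>0$ and small $\varepsilon$, Theorems 3.3 and 4.3 give

$$
\begin{aligned}
f_j\text{ separating}&\ \Longrightarrow\ \mathcal E_1(\varepsilon,K)\le C\varepsilon^{1/j}, && j=1,2,3,\\
f_{j-1}\text{ deficient}&\ \Longrightarrow\ \mathcal E_1(\varepsilon,K)\ge c\,\varepsilon^{1/j}, && j=1,2,3,4.
\end{aligned}
$$

The upper bounds for $j=1,2$ need no control and are classical in substance. The new results are the rate for $j=3$ and the validity of all the lower bounds for every admissible control. We prove no upper bound for $j=4$, and we do not classify maps that are neither separating nor deficient.

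When $f_2$ is deficient and $f_3$ is separating, we also obtain the dependence on the fuel: $\mathcal E_1\asymp(\varepsilon/K^2)^{1/3}$ for $\varepsilon^{1/8}\le K\le K_0$, with $K_0$ fixed. In this regime, a family of controls whose speed is bounded in $L^q$, $q>1$, cannot attain the exponent $1/3$ (Corollary 4.4).

The exponent has a simple heuristic explanation. The Brownian fluctuations of $h(X)$ mask a slow displacement, whereas a jump of size $\delta$ measures $\mathrm Dh(X)$ with variance $\varepsilon/\delta^2$. If jumps are $\tau$ apart, the fuel allows $\delta\approx K\tau$, and the signal accumulates variance $\tau$ between them. Balancing the two errors gives $\tau^3\approx\varepsilon/K^2$.

The main difficulty is the lower bound, because $\nu$ may depend on the observations in an arbitrary measurable way. We construct a second signal that shares both $Y$ and $\nu$ with the first. It drifts away in a hidden direction, while feedback on two time scales keeps $h$ and $V$ nearly unchanged. The use of a feedback drift paid for by Girsanov's theorem comes from generalized couplings [7, 8]. We combine it with Le Cam's two-point argument.

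Section 2 formulates the model, and Sections 3 and 4 prove the upper and lower bounds. Section 5 finds the exact constant in a conditionally Gaussian example. Two auxiliary proofs are in Appendix A.

### 1.2. Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, $A^*$ for the transpose, $\mathrm Df$ for the Jacobian, and $e_1,\dots,e_m$ for the canonical basis. The variation of a control on $[0,t]$ is $|\nu|_t$, and its continuous part is $\nu^c$. The generator of the uncontrolled signal is $\mathcal L$. The constants $c,C>0$ may depend on the model, on $T$, and on the parameters $q,K_0$ below. They never depend on $\varepsilon$, on $K\le K_0$, or on $\nu$.

## 2. Model formulation

On a filtered space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions, let $W$ and $\overline B$ be independent $\mathbb F$-Brownian motions in $\mathbb R^m$ and $\mathbb R^n$. Let $X_{0-}$ be $\mathcal F_0$-measurable with law $\xi$. For $\varepsilon\in(0,1]$, set $Y=\varepsilon\overline B$, and let $(\mathcal Y_t)$ be its completed filtration. The following assumption holds everywhere except in Section 5.

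**Assumption 2.1.**

1. The maps $b$ and $\sigma:\mathbb R^m\to\mathbb R^{m\times m}$ are smooth and Lipschitz, and $\sigma\sigma^*\ge\lambda I$ for some $\lambda>0$.
2. The map $h$ is smooth with at most linear growth, and $\mathrm Dh$, $\mathrm D^2h$ have at most polynomial growth.
3. The law $\xi$ has moments of all orders.

A *control* is a $(\mathcal Y_t)$-adapted càdlàg process $\nu$ in $\mathbb R^m$ with $\nu_{0-}=0$ and $|\nu|_T$ bounded by a constant. Given $\nu$, let $X$ be the strong solution of the first equation in (1.1). By [6, Proposition A.2], Lipschitz $b,\sigma$, linear growth of $h$ and a second moment for $\xi$ ensure that

$$
\eta_t=\exp\Big\{\frac1\varepsilon\int_0^th(X_r)\cdot d\overline B_r-\frac1{2\varepsilon^2}\int_0^t|h(X_r)|^2dr\Big\}
$$

is a martingale. Under $\widetilde{\mathbb P}=\eta_T\mathbb P$, the processes $W$ and $B=\overline B-\varepsilon^{-1}\int h(X)\,dt$ are independent Brownian motions, and (1.1) holds. Define

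$$
\widehat X_t=\widetilde{\mathbb E}[X_t\mid\mathcal Y_t],\qquad \operatorname{err}(t)=\widetilde{\mathbb E}|X_t-\widehat X_t|^2,\qquad \mathcal R(\nu)=\int_0^T\operatorname{err}(t)\,dt.
$$

We treat singular and regular controls together. For $q=1$, put $F_t=|\nu|_t$. For $q\in(1,2]$, allow only absolutely continuous controls and put $F_t=\int_0^t|\dot\nu_r|^qdr$. Let $\mathcal A_q(K)$ be the set of controls with $F_T\le K^q$ almost surely, and set

$$
\mathcal E_q(\varepsilon,K)=\inf_{\nu\in\mathcal A_q(K)}\mathcal R(\nu),\qquad \tau_q=\Big(\frac{\varepsilon^{2-q}}{K^{2q}}\Big)^{1/(2+q)}.
$$

Thus $\tau_1=(\varepsilon/K^2)^{1/3}$, and we put $\tau_q=\infty$ if $K=0$. From now on, $q\in[1,2]$ and $K_0>0$ are fixed.

**Definition 2.2.** A smooth map $f$ on $\mathbb R^m$ is *separating* if, for some $C$ and $p$,

$$
|x-x'|\le C(1+|x|+|x'|)^p\,|f(x)-f(x')|\qquad\text{for all }x,x'\in\mathbb R^m.
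$$

It is *deficient* if $\operatorname{rank}\mathrm Df<m$ on some nonempty open set.

**Remark 2.3.** Since $V$ is symmetric, $f_2$ is deficient whenever $m>n(n+3)/2$. The map $f_3$ is separating whenever one component of $h$ has Hessian at least $c(1+|x|)^{-p}I$, as one sees by integrating the Hessian along a segment. Both conditions hold for $h(x)=\sqrt{1+|x|^2}$ and $m\ge3$, with any $b,\sigma$ as in Assumption 2.1.

## 3. Upper bounds

The controls in this section are deterministic and uniformly bounded. For a random variable $\Xi$, we write $\Xi=O(r)$ if $\|\Xi\|_{L^p(\widetilde{\mathbb P})}\le C_p\,r$ for every finite $p$. Standard moment estimates for $Z=X-\nu$ give

$$
\sup_t|Z_t|=O(1),\qquad Z_t-Z_r=O(|t-r|^{1/2}).
$$

The maps $f_1,f_2,f_3$ and $\mathrm Dh\,\sigma$ have local Lipschitz constants of polynomial growth. They therefore preserve increment bounds of this kind.

**Lemma 3.1.** *Let $f$ be separating. If $\widehat f$ is $\mathcal Y_t$-measurable and $\widehat f-f(X_t)=O(\sqrt\tau)$, then $\operatorname{err}(t)\le C\tau$.*

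*Proof.* Let $x^\circ$ be a measurable minimizer of $|f(x)-\widehat f|+\sqrt\tau|x|$. Comparison with $x=X_t$ shows that the minimum is $O(\sqrt\tau)$. Hence $x^\circ=O(1)$ and $f(x^\circ)-f(X_t)=O(\sqrt\tau)$. Definition 2.2 and Hölder's inequality give $x^\circ-X_t=O(\sqrt\tau)$. ∎

Put $\overline Y(r)=(Y_{r+\varepsilon}-Y_r)/\varepsilon$. If $\nu$ equals a constant $z$ on $(r,r+\varepsilon)$, then

$$
\overline Y(r)=h(Z_r+z)+O(\sqrt\varepsilon). \tag{3.1}
$$

The next estimator is of pre-averaging type [9, 14].

**Lemma 3.2.** *Let $N=\lceil\varepsilon^{-1/2}\rceil$ and suppose that $\nu=0$ on $[r,r+2N\varepsilon]$. Put $r_i=r+2i\varepsilon$ and $\Delta_i=\varepsilon^{-1/2}(\overline Y(r_i+\varepsilon)-\overline Y(r_i))$. Then*

$$
\widehat V(r):=\frac3{2N}\sum_{i=0}^{N-1}(\Delta_i\Delta_i^*-2I)=V(X_r)+O(\varepsilon^{1/4}).
$$

*Proof.* By Fubini's theorem,

$$
\sqrt\varepsilon\,\Delta_i=\int_{r_i}^{r_i+2\varepsilon}\Big(1-\frac{|t-r_i-\varepsilon|}{\varepsilon}\Big)\,dh(X_t)+B_{r_i+2\varepsilon}-2B_{r_i+\varepsilon}+B_{r_i}.
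$$

Apply Itô's formula and freeze the diffusion coefficient at $r_i$. This gives

$$
\Delta_i=(\mathrm Dh\,\sigma)(X_{r_i})\chi_i+\chi_i'+O(\sqrt\varepsilon),
$$

where $\chi_i\sim\mathcal N(0,\frac23I)$ and $\chi'_i\sim\mathcal N(0,2I)$ are independent of each other and of $\mathcal F_{r_i}$. Thus $\frac32(\Delta_i\Delta_i^*-2I)$ is the sum of $V(X_{r_i})$, a martingale difference that is $O(1)$, and a term $O(\sqrt\varepsilon)$. By Burkholder's inequality, the average of the martingale differences is $O(N^{-1/2})$. Finally, $V(X_{r_i})-V(X_r)=O(\sqrt{N\varepsilon})$. ∎

**Theorem 3.3.** *Under Assumption 2.1, the following hold for all sufficiently small $\varepsilon$, uniformly in $K\in[0,K_0]$.*

1. *If $f_1$ is separating, then $\mathcal R(0)\le C\varepsilon$.*
2. *If $f_2$ is separating, then $\mathcal R(0)\le C\varepsilon^{1/2}$.*
3. *If $f_3$ is separating, then $\mathcal E_q(\varepsilon,K)\le C(1\wedge\tau_q)$. This bound is achieved by a deterministic control, which is piecewise constant when $q=1$.*

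*Proof.* For (1), apply Lemma 3.1 to $\overline Y(t-\varepsilon)$. For (2), apply it to $(\overline Y(t-\varepsilon),\widehat V(t-2N\varepsilon))$. On the initial intervals where these estimators are undefined, use $\operatorname{err}(t)\le C$.

For (3), the null control suffices if $\tau_q>1$. Otherwise, put

$$
\tau=\tau_q,\qquad \delta=(2mT)^{-1/q}\sqrt{\varepsilon/\tau}.
$$

Since $K\le K_0$, we have $\tau\ge c\varepsilon^{1/3}$. In particular, $\delta+\varepsilon^{1/4}\le C\sqrt\tau$, and $(2N+3m)\varepsilon\le\tau$ for small $\varepsilon$.

On each complete period $[l\tau,(l+1)\tau]\subset[0,T]$, first keep $\nu=0$ for a time $2N\varepsilon$. Then, for $i=1,\dots,m$, use three consecutive slots of length $\varepsilon$ to move to $\delta e_i$, stay there, and return to $0$. A move is a jump in the middle of its slot if $q=1$, and is linear if $q>1$. At all other times, $\nu=0$. This control belongs to $\mathcal A_q(K)$, because

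$$
F_T\le\frac{2mT}{\tau}\,\delta^q\varepsilon^{1-q}=\varepsilon^{1-q/2}\tau^{-1-q/2}=K^q.
$$

Let $s_0=l\tau+(2N-1)\varepsilon$, and let $s_i$ be the start of the slot spent at $\delta e_i$. Since $s_i-s_0\le C\varepsilon$, (3.1) gives

$$
\frac{\overline Y(s_i)-\overline Y(s_0)}{\delta}=\partial_ih(Z_{s_0})+O\Big(\delta+\frac{\sqrt\varepsilon}{\delta}\Big)=\partial_ih(Z_{l\tau})+O(\sqrt\tau).
$$

Together with $\overline Y(s_0)$ and $\widehat V(l\tau)$, these quotients estimate $f_3(Z_{l\tau})$ with error $O(\sqrt\tau)$. For $t\in[(l+1)\tau,(l+2)\tau)$, they are $\mathcal Y_t$-measurable and $X_t-Z_{l\tau}=O(\sqrt\tau)$. Lemma 3.1 gives $\operatorname{err}(t)\le C\tau$. The first period contributes at most $C\tau$ to $\mathcal R(\nu)$. ∎

## 4. Lower bounds

We need two lemmas, both proved in Appendix A. The first says that finite fuel cannot keep the signal out of a given ball.

**Lemma 4.1.** *For every open ball $U_0$, there is $c_0>0$ such that $\int_0^T\widetilde{\mathbb P}(X_s\in U_0)\,ds\ge c_0$ for all $\varepsilon$ and all $\nu\in\mathcal A_q(K_0)$.*

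The second provides coordinates that isolate a hidden direction. For a function $\varphi$, write $[\varphi]=|\varphi(x)-\varphi(x')|$.

**Lemma 4.2.** *Let $j\in\{1,2,3,4\}$ and suppose that $f_{j-1}$ is deficient. There are an open ball $U$ and a smooth compactly supported map*

$$
\Phi=(u,v,w):\mathbb R^m\to\mathbb R^{m_1}\times\mathbb R^{m_2}\times\mathbb R^{m_3},\qquad m_1+m_2+m_3=m,\quad m_3\ge1,
$$

*with the following properties, after a change of $(\sigma,W)$ that preserves Assumption 2.1 and leaves $X,Y,\nu,\widetilde{\mathbb P}$ unchanged. Let $S=\mathrm D\Phi\,\sigma$, with row blocks $S^u,S^v,S^w$. For $x,x'\in\overline U$:*

- *(a) $c|x-x'|\le[\Phi]\le C|x-x'|$ and $|S(x)^{-1}|\le C$;*
- *(b) if $j\ge2$, then $[h]\le C[u]$;*
- *(c) if $j\ge3$, then $[S^u]\le C([u]+[v])$;*
- *(d) if $j=4$, then $[\mathrm Du]\le C([u]+[v])$.*

*If $j=1$, then $m_1=m_2=0$. If $j=2$, then $m_2=0$. We may also take $m_2=0$ when $j=3$, provided that $\mathrm Df_1$ and $\mathrm Df_2$ have the same rank, less than $m$, on a nonempty open set.*

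**Theorem 4.3.** *Under Assumption 2.1, the following hold for all sufficiently small $\varepsilon$, uniformly in $K\in[0,K_0]$.*

1. *In every case, $\mathcal E_1(\varepsilon,K)\ge c\varepsilon$.*
2. *If $f_1$ is deficient, then $\mathcal E_1(\varepsilon,K)\ge c\varepsilon^{1/2}$.*
3. *If $f_2$ is deficient, then $\mathcal E_q(\varepsilon,K)\ge c(\varepsilon^{1/4}\wedge\tau_q)$. If $\mathrm Df_1$ and $\mathrm Df_2$ have the same rank, less than $m$, on a nonempty open set, then $\mathcal E_q(\varepsilon,K)\ge c(1\wedge\tau_q)$.*
4. *If $f_3$ is deficient, then $\mathcal E_1(\varepsilon,K)\ge c\varepsilon^{1/4}$.*

*Proof.* Let $j$ be the number of the assertion, and take $q=1$ unless $j=3$. Since $\mathcal E_q$ is nonincreasing in $K$, it suffices to treat $K>0$. Fix $\nu\in\mathcal A_q(K)$ and apply Lemma 4.2. Write $U=B(x_0,3\varrho)$ and $U_0=B(x_0,\varrho)$.

Let $\tau$ be the minimum of the asserted rate and a small constant $\tau_0<T$. We shall prove that $\mathcal R(\nu)\ge c\tau$. The proof uses a parameter $L\ge1$, and we require

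$$
L\sqrt{\tau_0}\le\tfrac12,\qquad 2LK_0\sqrt{\tau_0}\le1. \tag{4.1}
$$

Until the last step, constants depending on $L$ are denoted by $C_L$.

**Step 1. (Coupling)** Fix $s\in[0,T-\tau]$ and put

$$
\Lambda=\operatorname{diag}(\varepsilon^{-1}I_{m_1},\ \varepsilon^{-1/2}I_{m_2},\ 0_{m_3}).
$$

Define $X'=X$ on $[0,s]$. For $t\ge s$, let

$$
\begin{aligned}
dX'_t&=b(X'_t)\,dt+\sigma(X'_t)(dW_t+g_t\,dt)+d\nu_t,\\
G_t&=\Phi(X'_t)-\Phi(X_t)-(t-s)\tau^{-1/2}e_m,\\
g_t&=S(X'_t)^{-1}(-\Lambda G_t+\tau^{-1/2}e_m)\,\mathbf 1_{\{s<t<\zeta\}}.
\end{aligned}
$$

Here $\zeta$ is the minimum of $s+\tau$ and the first time $t\ge s$ at which one of the following holds:

$$
X_t\notin U,\qquad X'_t\notin U,\qquad |G_t|\ge L\tau,\qquad F_t-F_s\ge2LK^q\tau. \tag{4.2}
$$

To construct $X'$, extend $S^{-1}$ from $\overline U$ to a bounded Lipschitz map, solve the equation up to $\zeta$, and continue with $g=0$. Set $g=0$ before $s$. For fixed $\varepsilon$, the process $g$ is bounded.

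The difference $X'-X$ is continuous, because the two signals have the same jumps. By (a) and (4.1),

$$
|X'_t-X_t|\le C\sqrt\tau\qquad\text{on }[s,\zeta]. \tag{4.3}
$$

Hölder's inequality and (4.1) also show that

$$
F_t-F_s\le2LK^q\tau,\quad t\le s+\tau\qquad\Longrightarrow\qquad|\nu|_t-|\nu|_s\le\sqrt\tau. \tag{4.4}
$$

By Itô's formula, on $[s,\zeta]$ we have

$$
dG=-\Lambda G\,dt+dH,\qquad dH=\beta\,dt+dM+dJ,\qquad G_s=H_s=0, \tag{4.5}
$$

where $\beta=\mathcal L\Phi(X')-\mathcal L\Phi(X)$ and $dM=(S(X')-S(X))\,dW$. The process $J$ has continuous part $\int(\mathrm D\Phi(X')-\mathrm D\Phi(X))\,d\nu^c$ and jumps

$$
\Delta J_t=\int_0^1\big(\mathrm D\Phi(X'_{t-}+\vartheta\Delta\nu_t)-\mathrm D\Phi(X_{t-}+\vartheta\Delta\nu_t)\big)\Delta\nu_t\,d\vartheta. \tag{4.6}
$$

From (4.3), on $(s,\zeta]$,

$$
|\beta|+|S(X')-S(X)|\le C\sqrt\tau,\qquad d|J|\le C\sqrt\tau\,d|\nu|. \tag{4.7}
$$

**Step 2. (The signals separate)** Let

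$$
\Omega_s=\{X_s\in U_0,\ F_{s+\tau}-F_s\le LK^q\tau\}.
$$

On $\Omega_s$, (4.4) and (4.7) give $\sup_{[s,\zeta]}|H-M|\le C\tau$. Doob's inequality gives $\widetilde{\mathbb E}\sup_{[s,\zeta]}|M|^2\le C\tau^2$. Moreover,

$$
G_t=H_t-\int_s^t\Lambda e^{-\Lambda(t-r)}H_r\,dr,
$$

so $\sup|G|\le2\sqrt m\sup|H|$ on this interval. Chebyshev's inequality yields

$$
\widetilde{\mathbb P}\Big(\Omega_s,\ \sup_{[s,\zeta]}|G|\ge L\tau\Big)\le C/L^2.
$$

Since $b,\sigma$ are bounded on $U$, (4.4) also gives $\widetilde{\mathbb E}[\mathbf 1_{\Omega_s}\sup_{[s,\zeta]}|X-X_s|^2]\le C\tau$. Thus, on $\Omega_s$ and outside an event of probability $C\tau$, the signal $X$ stays in $B(x_0,2\varrho)$ through time $\zeta$. For small $\tau_0$, (4.3) then keeps $X'$ in $U$.

On $\Omega_s$ and outside these two exceptional events, none of the conditions (4.2) holds at $\zeta$. These conditions are closed and the processes are right-continuous, so $\zeta=s+\tau$. At that time, $|\Phi(X')-\Phi(X)|\ge\sqrt\tau-L\tau\ge\sqrt\tau/2$. Therefore

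$$
\widetilde{\mathbb P}\big(\zeta=s+\tau,\ |X'_{s+\tau}-X_{s+\tau}|\ge c\sqrt\tau\big)\ge\widetilde{\mathbb P}(\Omega_s)-C/L^2-C\tau. \tag{4.8}
$$

**Step 3. (The cost of the coupling)** Put $\phi=(h(X')-h(X))/\varepsilon$. We claim that

$$
\mathcal C:=\widetilde{\mathbb E}\int_s^\zeta(|g_t|^2+|\phi_t|^2)\,dt\le C_L. \tag{4.9}
$$

If $j=1$, then $\Lambda=0$, and (4.3) gives $\mathcal C\le C(1+\tau^2/\varepsilon^2)\le C$.

For $j\ge2$, properties (a) and (b) give $\mathcal C\le C(1+I_u+I_v)$, where

$$
I_u=\varepsilon^{-2}\,\widetilde{\mathbb E}\int_s^\zeta|G^u_t|^2dt,\qquad I_v=\varepsilon^{-1}\,\widetilde{\mathbb E}\int_s^\zeta|G^v_t|^2dt.
$$

Both quantities are finite. Let $(z,\kappa)$ be either $(u,\varepsilon)$ or $(v,\sqrt\varepsilon)$. For $t<\zeta$, equation (4.5) gives

$$
G^z_t=\int_{(s,t]}e^{-(t-r)/\kappa}\,dH^z_r.
$$

Young's convolution inequality, which for $q=1$ also applies to measures, shows that

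$$
\int_s^\zeta\Big(\int_{(s,t]}e^{-(t-r)/\kappa}\,d|\nu|_r\Big)^2dt\le\kappa^{3-2/q}(2LK^q\tau)^{2/q}.
$$

Use this bound and (4.7) for $J$, Young's inequality for $\beta$, and Itô's isometry for $M$ stopped at $\zeta$. We obtain

$$
I_z\le C\tau^2+\frac C\kappa\,\widetilde{\mathbb E}\int_s^\zeta|S^z(X'_t)-S^z(X_t)|^2dt+C_LK^2\tau^{1+2/q}\kappa^{1-2/q}. \tag{4.10}
$$

By (4.7), the middle term is at most $C\tau^2/\kappa$. When $z=u$ and $j\ge3$, property (c) bounds it by $C\varepsilon I_u+CI_v$. We now treat the remaining cases.

*Case $j=2$.* There is no $v$-block, and $I_u\le C_L(1+\tau^2/\varepsilon+\tau^3/\varepsilon)\le C_L$.

*Case $j=3$.* Since $\kappa\ge\varepsilon$ and $q\le2$, the last term of (4.10) is at most $C_L(\tau/\tau_q)^{1+2/q}\le C_L$. Either there is no $v$-block, or $\tau\le\varepsilon^{1/4}$. In both cases $I_v\le C_L$. It follows that $I_u\le C_L+C\varepsilon I_u$, so $I_u\le C_L$ for small $\varepsilon$.

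*Case $j=4$.* Here $q=1$ and $\tau\le\varepsilon^{1/4}$, so

$$
I_v\le C_L(1+\tau^2\varepsilon^{-1/2}+\tau^3\varepsilon^{-1/2})\le C_L.
$$

For the $u$-block we improve (4.7). Property (d) and (4.2) give $|\mathrm Du(X'_{t-})-\mathrm Du(X_{t-})|\le CL\tau$ on $(s,\zeta)$. Since $\mathrm D^3u$ is bounded,

$$
|\mathrm Du(x'+y)-\mathrm Du(x+y)|\le|\mathrm Du(x')-\mathrm Du(x)|+C|x'-x||y|.
$$

By (4.3), (4.4) and (4.6), it follows that $d|J^u|\le C_L\tau\,d|\nu|$ on $(s,\zeta)$. The last term of (4.10) for $z=u$ can therefore be replaced by $C_L\tau^4/\varepsilon\le C_L$. Absorbing $C\varepsilon I_u$ as before proves (4.9).

**Step 4. (Change of measure)** Define $\mathbb P'$ by

$$
\frac{d\mathbb P'}{d\mathbb P}=\exp\Big\{-\int_0^Tg\cdot dW-\frac12\int_0^T|g|^2dt\Big\}.
$$

Under $\mathbb P'$, the pair $(W+\int g\,dt,\overline B)$ is an $\mathbb F$-Brownian motion and $X_{0-}$ has law $\xi$. The control is still the same functional of $\overline B$. By strong uniqueness, $(X',\overline B)$ has under $\mathbb P'$ the law of $(X,\overline B)$ under $\mathbb P$.

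Let $\eta'$ be defined as $\eta$, with $X'$ in place of $X$. Then $\mathbb Q=\eta'_T\mathbb P'$ is a probability measure, and $(X',Y)$ has under $\mathbb Q$ the law of $(X,Y)$ under $\widetilde{\mathbb P}$. At $t=s+\tau$, a direct computation gives

$$
\rho:=\frac{d\mathbb Q}{d\widetilde{\mathbb P}}\Big|_{\mathcal F_t}=\exp\big\{\Xi_t-\tfrac12\langle\Xi\rangle_t\big\},\qquad \Xi=\int_s^{\cdot}\phi\cdot dB-\int_s^{\cdot}g\cdot dW.
$$

Since $\widehat X_t$ is a functional of $Y$, we have $\operatorname{err}(t)=\mathbb E^{\mathbb Q}|X'_t-\widehat X_t|^2$. Consequently,

$$
2\operatorname{err}(t)\ge\widetilde{\mathbb E}\big[(1\wedge\rho)(|X_t-\widehat X_t|^2+|X'_t-\widehat X_t|^2)\big]\ge\tfrac12\widetilde{\mathbb E}\big[(1\wedge\rho)|X'_t-X_t|^2\big].
$$

By (4.9), $\widetilde{\mathbb E}|\Xi_\zeta-\frac12\langle\Xi\rangle_\zeta|\le\sqrt{\mathcal C}+\mathcal C/2\le C_L$. Hence $\widetilde{\mathbb P}(\zeta=t,\ \rho<e^{-R})\le C_L/R$ for every $R>0$. Combining this with (4.8) gives

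$$
\operatorname{err}(s+\tau)\ge c\,\tau e^{-R}\Big(\widetilde{\mathbb P}(\Omega_s)-\frac C{L^2}-C\tau-\frac{C_L}R\Big). \tag{4.11}
$$

**Step 5. (Averaging in time)** Pathwise, $\int_0^{T-\tau}(F_{s+\tau}-F_s)\,ds\le\tau K^q$. Markov's inequality and Lemma 4.1 therefore give

$$
\int_0^{T-\tau}\widetilde{\mathbb P}(\Omega_s)\,ds\ge c_0-\tau-1/L.
$$

Integrate (4.11) in $s$. Choose first $L$ large, then $\tau_0$ small and $R$ large, so that the integral of the bracket is at least $c_0/2$. This proves $\mathcal R(\nu)\ge c\tau$. ∎

Theorems 3.3 and 4.3 now give matching rates.

**Corollary 4.4.** *Under Assumption 2.1, let $j\in\{1,2,3\}$, and suppose that $f_{j-1}$ is deficient and $f_j$ is separating. For every fixed $K>0$,*

$$
\mathcal E_1(\varepsilon,K)\asymp\varepsilon^{1/j}\qquad(\varepsilon\to0).
$$

*If $j=3$, then in addition:*

1. *$\mathcal E_1(\varepsilon,K)\asymp(\varepsilon/K^2)^{1/3}$, uniformly for $\varepsilon^{1/8}\le K\le K_0$;*
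2. *$\mathcal R(0)\ge c\varepsilon^{1/4}$;*
3. *for fixed $K>0$ and $q\in(1,2]$, we have $\varepsilon^{-1/3}\mathcal E_q(\varepsilon,K)\to\infty$.*

**Remark 4.5.** Take $m\ge2$, $b=0$, $\sigma=I$ and $h(x)=\sqrt{1+|x|^2}$. Then $V=1-h^{-2}$, so $\mathrm Df_1$ and $\mathrm Df_2$ have rank one away from the origin. Also $x=h\,\mathrm Dh^*$, so $f_3$ is separating. Thus $\mathcal E_q\asymp1\wedge\tau_q$, uniformly for $0\le K\le K_0$. For $q=1$, the error vanishes exactly when $K/\sqrt\varepsilon\to\infty$. For $q=2$, it stays bounded away from zero.

**Remark 4.6.** Suppose that $f_2$ is deficient and that $\nu\in\mathcal A_1(K_0)$ is piecewise constant with at most $N$ jumps. In the proof of Theorem 4.3, replace the last condition of (4.2) by "$\nu$ has jumped in $(s,t]$". Replace the fuel condition in $\Omega_s$ by "$\nu$ has no jump in $(s,s+\tau]$". The term $J$ then vanishes before $\zeta$, and the excluded values of $s$ have measure at most $N\tau$. Taking $\tau=\tau_0\wedge\varepsilon^{1/4}\wedge(LN)^{-1}$ gives

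$$
\mathcal R(\nu)\ge c(\varepsilon^{1/4}\wedge N^{-1}).
$$

A piecewise constant control therefore needs order $\varepsilon^{-1/3}$ jumps to attain the rate $\varepsilon^{1/3}$.

## 5. The exact constant for a rotating sensor

We now replace Assumption 2.1 by the following model, with state $(z,\theta)\in\mathbb R^2\times\mathbb R$:

$$
b=0,\qquad\sigma=\operatorname{diag}(1,1,0),\qquad\xi=\delta_0,\qquad h(z,\theta)=z\cdot e(\theta),\qquad e(\theta)=(\cos\theta,\sin\theta)^*.
$$

The construction of Section 2 still applies. A planar Brownian motion is observed along one direction, which the control $\theta=\nu^3$ can turn. The other two components of $\nu$ produce a known shift.

The system is conditionally Gaussian [10, Chapter 12]. The conditional covariance of the first two coordinates solves, path by path,

$$
\dot P=I-\varepsilon^{-2}P\,e(\theta_t)e(\theta_t)^*P,\qquad P_0=0. \tag{5.1}
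$$

Hence $\mathcal E_1(\varepsilon,K)$ is the infimum of $\int_0^T\operatorname{tr}P_t\,dt$ over deterministic càdlàg $\theta$ of variation at most $K$.

**Theorem 5.1.** *In this model, for fixed $K,T>0$,*

$$
\mathcal E_1(\varepsilon,K)\sim\sqrt3\,T\Big(\frac{\varepsilon T^2}{2K^2}\Big)^{1/3}\qquad(\varepsilon\to0).
$$

*It is asymptotically optimal to turn the sensor by a jump of size $K\tau/T$ at each positive multiple of $\tau=(4\varepsilon T^2/K^2)^{1/3}$.*

*Proof.* Put $\mu=\sqrt3\,(\varepsilon T^2/(2K^2))^{1/3}$, so that $\tau=2\mu/\sqrt3$. We must show that $\mathcal E_1\sim\mu T$.

**Step 1. (A scalar comparison)** Let $\theta$ have variation at most $K$. Extend it by $0$ before time $0$ and by $\theta_T$ after $T$. Define

$$
H_-(t)=\int_{(-\infty,t]}e^{-(t-r)/\varepsilon}d\theta_r,\qquad H_+(t)=\int_{(t,\infty)}e^{-(r-t)/\varepsilon}d\theta_r.
$$

The function $\bar\theta=\theta-\frac12(H_--H_+)$ is Lipschitz, with derivative $(H_-+H_+)/(2\varepsilon)$. Thus

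$$
\omega:=(\bar\theta')^2+\varepsilon^{-2}(\theta-\bar\theta)^2=\frac{H_-^2+H_+^2}{2\varepsilon^2}.
$$

For $t>0$ the matrix $P_t$ is invertible, and $\frac d{dt}P^{-1}=-P^{-2}+\varepsilon^{-2}e(\theta)e(\theta)^*$. Let $\mathbf n=e(\bar\theta+\pi/2)$ and write $P^{-1}\mathbf n=\gamma\mathbf n+\gamma_\perp e(\bar\theta)$. Then

$$
\dot\gamma\le2|\gamma_\perp\bar\theta'|-\gamma^2-\gamma_\perp^2+\varepsilon^{-2}\sin^2(\theta-\bar\theta)\le\omega-\gamma^2.
$$

Also $1/\gamma\le\operatorname{tr}P\le2t$. By scalar comparison, $\operatorname{tr}P\ge1/\gamma\ge p$, where

$$
\dot p=1-\omega p^2,\qquad p(0)=0.
$$

**Step 2. (Division into blocks)** Define $G_\pm$ as $H_\pm$, with $d|\theta|$ in place of $d\theta$. Each has integral at most $\varepsilon K$. Put $\ell=\sqrt\varepsilon=o(\mu)$. For $a_0\in(0,\ell]$, let $a_0<\dots<a_N$ be the points $a_i=a_0+i\ell$ in $[0,T]$, and set

$$
k_i=|\theta|_{a_{i+1}}-|\theta|_{a_i}+G_-(a_i)+G_+(a_{i+1}),\qquad 0\le i<N.
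$$

Averaging over $a_0$ shows that it can be chosen with $\sum_i k_i\le K(1+2\varepsilon/\ell)$. Minkowski's inequality gives $\|H_\pm\|_{L^2(a_i,a_{i+1})}\le k_i\sqrt{\varepsilon/2}$. Hence $\int_{a_i}^{a_{i+1}}\omega\,dt\le k_i^2/(2\varepsilon)$.

Write $p_i=p(a_i)$. Since $\dot p\le1$, on the $i$-th block we have $p(t)\le p_i+t-a_i$. The derivative of $1/p(t)-1/(p_i+t-a_i)$ is therefore at most $\omega$. It follows that

$$
0\le\frac1{p_{i+1}}-\frac1{p_i+\ell}\le\frac{k_i^2}{2\varepsilon}. \tag{5.2}
$$

**Step 3. (Verification)** Let $\Psi(x)=\frac53\mu x-\frac12x^2$. We claim that, for $0<x\le y$,

$$
\Psi(y)-\Psi(x)\le\frac{2\mu T}{3K}\sqrt{2\varepsilon\Big(\frac1x-\frac1y\Big)}. \tag{5.3}
$$

With $d=y-x$ and $\bar x=(x+y)/2$, the left side equals

$$
\sqrt{1/x-1/y}\ \sqrt{dxy}\ \big(\tfrac53\mu-\bar x\big).
$$

We may assume that the last factor is positive. Elementary maximization gives

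$$
dxy=d\Big(\bar x^2-\frac{d^2}4\Big)\le\frac{4\bar x^3}{3\sqrt3},\qquad \bar x^{3/2}\big(\tfrac53\mu-\bar x\big)\le\tfrac23\mu^{5/2}.
$$

Since $4\mu^3/(3\sqrt3)=2\varepsilon T^2/K^2$, this proves (5.3).

Apply (5.3) with $x=p_{i+1}$ and $y=p_i+\ell$, and use (5.2). Telescoping gives

$$
\sum_{i<N}\ell\big(\tfrac53\mu-p_i-\tfrac\ell2\big)=\sum_{i<N}\big(\Psi(p_i+\ell)-\Psi(p_i)\big)\le\Psi(p_N)-\Psi(p_0)+\frac{2\mu T}{3K}\sum_{i<N}k_i.
$$

Here $\Psi(p_N)\le2\mu^2$, $p_0\le\ell$, and $N\ell\ge T-2\ell$. Thus $\ell\sum_{i<N}p_i\ge\mu T-o(\mu)$. Since $p\ge p_{i+1}-\ell$ on the $i$-th block, we conclude that $\int_0^Tp\,dt\ge\mu T-o(\mu)$, uniformly in $\theta$.

**Step 4. (Periodic jumps)** Use the stated control, with jump size $\delta=K\tau/T$. Put $x=\mu-\tau/2$ and $y=\mu+\tau/2$, so that

$$
\frac1x-\frac1y=\frac{\delta^2}{2\varepsilon}. \tag{5.4}
$$

Between jumps, express $P$ in the frame $(e(\theta),e(\theta+\pi/2))$. Equation (5.1) gives

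$$
\dot P_{11}=1-\frac{P_{11}^2}{\varepsilon^2},\qquad\dot P_{12}=-\frac{P_{11}P_{12}}{\varepsilon^2},\qquad\frac d{dt}\Big(P_{22}-\frac{P_{12}^2}{P_{11}+\varepsilon}\Big)=1. \tag{5.5}
$$

Fix $\alpha>0$ and let $Q=(1+\alpha)\operatorname{diag}(\varepsilon,y)$. Suppose that $P=Q$ just before a jump. In the new frame, for small $\varepsilon$, we have $\varepsilon\le P_{11}\le C\varepsilon$ and $P_{12}^2\le C\varepsilon\mu$. Moreover, by (5.4),

$$
P_{22}-\frac{P_{12}^2}{P_{11}+\varepsilon}=\frac{\det P+\varepsilon P_{22}}{P_{11}+\varepsilon}\le\frac{(1+\alpha)y}{1+(y-\varepsilon)\sin^2\delta/(2\varepsilon)}=(1+\alpha)x+o(\mu).
$$

By (5.5), $P_{11}-\varepsilon$ and $|P_{12}|$ decay at least as fast as $e^{-t/\varepsilon}$, where $t$ is the time since the jump. Therefore

$$
P_{22}(t)\le(1+\alpha)x+t+o(\mu)+C\mu e^{-2t/\varepsilon}.
$$

At $t=\tau$, the right side is $(1+\alpha)y-\alpha\tau+o(\mu)$. Hence $P\le Q$ just before the next jump, for small $\varepsilon$. The integral of $\operatorname{tr}P$ over this period is at most $\tau\mu(1+\alpha+o(1))$.

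Before the first jump, $P=\operatorname{diag}(\varepsilon\tanh(t/\varepsilon),t)\le Q$. The Riccati flow preserves the order of symmetric matrices, so the preceding bound holds on every later period. Summing over periods and letting $\alpha\downarrow0$ completes the proof. ∎

## Appendix A. Technical results

*Proof of Lemma 4.1.* Write $U_0=B(x_0,\varrho)$ and $\psi(x)=\sqrt{1+|x-x_0|^2}$. This function is $1$-Lipschitz and satisfies $\mathcal L\psi\le C\psi$. For $R>0$, obtain $\mathbb Q$ from $\widetilde{\mathbb P}$ by the Girsanov transformation with bounded integrand $-R\sigma^{-1}\nabla\psi(X)$. Under $\mathbb Q$, the signal has the additional drift $-R\nabla\psi(X)$.

The continuous part and the jumps of $\nu$ together increase $\psi(X)$ by at most $|\nu|_T\le T^{1-1/q}K_0$. Itô's formula therefore gives

$$
\mathbb E^{\mathbb Q}\psi(X_t)+R\,\mathbb E^{\mathbb Q}\int_0^t|\nabla\psi(X_r)|^2dr\le C+C\int_0^t\mathbb E^{\mathbb Q}\psi(X_r)\,dr,
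$$

with $C$ independent of $R$. By Gronwall's lemma, the second term on the left is bounded independently of $R$. Outside $U_0$, we have $|\nabla\psi|^2\ge\varrho^2/(1+\varrho^2)$. We can thus fix $R$, independently of $\varepsilon$ and $\nu$, such that $\mathbb E^{\mathbb Q}\int_0^T\mathbf 1_{U_0}(X_t)\,dt\ge T/2$.

Finally, $\widetilde{\mathbb E}[(d\mathbb Q/d\widetilde{\mathbb P})^2]\le e^{R^2T/\lambda}$. The Cauchy–Schwarz inequality gives the assertion with $c_0=\frac T4e^{-R^2T/\lambda}$. ∎

*Proof of Lemma 4.2.* For $j=1$, let $\Phi=w$ be the identity near a ball, multiplied by a cutoff.

Let $j\ge2$. Ranks are lower semicontinuous. Inside the open set of deficiency, we can therefore choose a point $x_0$ near which $\mathrm Dh$ and $\mathrm Df_{j-1}$ have constant ranks $m_1$ and $m_1+m_2<m$. Under the last hypothesis of the lemma, choose $x_0$ in the open set where these ranks agree.

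Choose $m_1$ components $u$ of $h$, then $m_2$ further components $v$ of $f_{j-1}$, and then $m_3$ coordinate functions $w$, so that $\Phi=(u,v,w)$ has invertible Jacobian at $x_0$. By the constant rank theorem, near $x_0$ the map $h$ is a smooth function of $u$, and $f_{j-1}$ is a smooth function of $(u,v)$. On a small ball this gives (a) and (b). It also gives (d), since $\mathrm Du$ is a submatrix of $\mathrm Dh$.

To obtain (c), let $\widetilde S$ be the lower triangular Cholesky factor of $\mathrm D\Phi\,\sigma\sigma^*\mathrm D\Phi^*$ near $x_0$. Its first $m_1$ rows are $(S_0,0)$, where $S_0$ is the Cholesky factor of $\mathrm Du\,\sigma\sigma^*\mathrm Du^*$. The latter is a positive definite submatrix of $V$. For $j\ge3$, these rows are therefore smooth functions of $(u,v)$.

The matrix $\Theta=\sigma^{-1}(\mathrm D\Phi)^{-1}\widetilde S$ is orthogonal near $x_0$. Extend it by the formula $\Theta(x_0+\chi(x)(x-x_0))$, where $\chi:\mathbb R^m\to[0,1]$ is a smooth cutoff with small support that equals one near $x_0$. Replace $\sigma$ by $\sigma\Theta$ and $W$ by $\int\Theta(X)^*dW$. The new coefficient satisfies Assumption 2.1. By Lévy's theorem, the new noise and $\overline B$ form an $\mathbb F$-Brownian motion. The processes $X,Y,\nu$ and the measure $\widetilde{\mathbb P}$ are unchanged, and now $S=\widetilde S$ near $x_0$. Shrinking the ball and cutting off $\Phi$ outside a neighborhood of its closure finishes the proof. ∎
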